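# Limits of the desparsified focused information criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a submodel with more parameters than observations, the focused information criterion of Gueuning and Claeskens approximates the mean squared error of a desparsified Lasso estimator. We study its minimum over all submodels when the focus is a prediction at a dense covariate vector. Take $n$ observations of $q$ independent standard normal covariates, with $q/n\to\infty$, $\log q=n^{o(1)}$ and nodewise tuning above the noise level. We show that the smallest variance term of a high-dimensional submodel is $n\,4^{-(1+o(1))q/n}$, even if up to $n$ variables are forced into the model. For sparse local alternatives this gives a sharp threshold at $q=\frac12 n\log_2 n$. Below it, the remainder that the criterion neglects vanishes at the selected submodel. Above it, the selected score tends to zero and the desparsifying correction disappears, even when the criterion is evaluated at the true parameter.

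Changing the relaxed inverse can only postpone this collapse. For any design and any focus-independent relaxed inverses with bounded variances, it occurs once $q\gg n^{3/2}\log n$, if the focus vector is uniform on the cube and the active set is a random set of fixed size. For the Gaussian design this bound is optimal up to logarithmic factors.

Keywords: Desparsified estimator; Focused information criterion; Noise stability; Phase transition; Random subset sum.

Running headline: Limits of the desparsified FIC

## 1 Introduction

We ask how many candidate variables the high-dimensional focused information criterion (FIC) of Gueuning and Claeskens (2017), from here on GC, can handle when it is minimized over all submodels. For least squares, adding variables never lowers the variance of the focus estimator. The desparsified estimator lacks this property. Its variance term is the squared length of a sum of vectors in $\mathbb R^n$, one for each variable in the submodel, and these vectors can cancel. For an independent Gaussian design and a dense focus, we locate the number of variables at which cancellation takes over the selection.

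As an example, take this design with noise variance one and the tuning of Section 2. Let a single coefficient equal $10/\sqrt n$, let the others be zero, and let the focus be the sum of all coefficients. Suppose that the criterion is given the true parameter, so that estimation of the bias plays no role. With $q\sim0.49\,n\log_2n$ variables, the winning score tends to $1$, which is the limiting mean squared error of the selected estimator on the $\sqrt n$ scale. With $q\sim0.51\,n\log_2n$, the winning score tends to $0$ and the squared error tends to $100$.

The FIC originates with Claeskens and Hjort (2003); Claeskens and Hjort (2026) give a recent review. The version of GC uses the estimator of van de Geer et al. (2014), Zhang and Zhang (2014) and Javanmard and Montanari (2014). Inference for a dense linear focus in one given model has since been developed by Cai et al. (2021) and Xie and Huang (2026). The closest statistical observation to ours is in Cai et al. (2021), who note that a correction direction optimized for a dense focus can be exactly zero. In our setting the correction behaves properly in each submodel fixed in advance, and it is the search that removes it.

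The underlying probability problem is a random subset sum, studied in dimension one by Karmarkar et al. (1986). Turner et al. (2020) proved that $q\gg n$ Gaussian vectors in $\mathbb R^n$ admit signs for which the signed sum has coordinates of order $\sqrt q\,2^{-q/n}$, and that this is optimal. We need coefficients in $\{0,1\}$, unequal weights, and a forced set of variables that may depend on the data. Two typical subset sums then have correlation near $1/2$, and a direct second moment argument loses an exponential factor. Related results for $\{0,1\}$ coefficients are given by Becchetti et al. (2022), Gamarnik and Zadik (2022) and Borst et al. (2023). To our knowledge they do not give the exponent needed here, with $q$ of order $n\log n$.

We obtain that exponent by turning a packing into a covering with a small reserve of variables. This device is familiar from linear covering codes (Delsarte and Piret, 1986). We carry it out with the Gaussian noise stability inequality of Neeman (2014). The result for arbitrary designs uses the theorem on spread hypergraphs of Frankston et al. (2021).

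Section 2 sets out the framework and Section 3 treats a list of submodels given in advance. Section 4 contains the sharp threshold and Section 5 the results for arbitrary relaxed inverses. Section 6 deals with stepwise search, and Section 7 discusses the scope of the results. The proofs are in Section 8.

## 2 Model, notation and the desparsified criterion

### 2.1 Notation and framework

We observe
$$Y=X\gamma+\sigma\varepsilon,\qquad \gamma=\delta/\sqrt n,$$
where $X$ is an $n\times q$ matrix with columns $X_j$, the error $\varepsilon\sim\mathcal N_n(0,I)$ is independent of $X$, and $\sigma>0$ is fixed and known. As in the simulations of GC, no parameter is protected. The focus is $\mu=x^\top\gamma$ for some $x\in\mathbb R^q$. The active set is $S_0=\{j:\delta_j\neq0\}$, and $s=\max(1,|S_0|)$.

Write $\hat\Sigma=X^\top X/n$, $\hat\Sigma_S=X_S^\top X_S/n$ and $\ell=\sqrt{(\log q)/n}$. An unmarked norm is Euclidean, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. Limits are for $n\to\infty$, and "whp" means with probability tending to one. Positive constants $c,C$ may change between occurrences.

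### 2.2 The desparsified focused information criterion

For $S\subseteq\{1,\dots,q\}$, let $\hat\gamma_S$ minimize $\|Y-X_Sg\|^2/(2n)+\lambda\|g\|_1$, and let $M_S$ be a relaxed inverse of $\hat\Sigma_S$. Put
$$w_S=X_SM_S^\top x_S,\qquad V(S)=\|w_S\|^2/n .$$
The desparsified estimator of the focus is
$$\hat\mu_S=x_S^\top\hat\gamma_S+w_S^\top(Y-X_S\hat\gamma_S)/n. \tag{1}$$
Substituting for $Y$ gives
$$\sqrt n(\hat\mu_S-\mu)=b(S,\delta)+\sigma w_S^\top\varepsilon/\sqrt n+\Delta(S), \tag{2}$$
where
$$b(S,d)=(X_{S^c}^\top w_S/n-x_{S^c})^\top d_{S^c},\qquad \Delta(S)=\sqrt n\,(x_S-X_S^\top w_S/n)^\top(\hat\gamma_S-\gamma_S).$$
The criterion of GC (Section 4.4) neglects $\Delta(S)$. It is
$$\mathrm{FIC}(S,d)=b(S,d)^2+\sigma^2V(S), \tag{3}$$
evaluated at an estimate $d$ of $\delta$. If $S$ contains the support of $d$, only the variance term remains.

GC construct $M_S$ by nodewise regression. For $j\in S$, let $\hat\eta_j$ be the Lasso of $X_j$ on $X_{S\setminus j}$ with penalty $\lambda_j$, and set
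$$\hat\tau_j^2=\|X_j-X_{S\setminus j}\hat\eta_j\|^2/n+\lambda_j\|\hat\eta_j\|_1.$$
Row $j$ of $M_S$ has entry $1/\hat\tau_j^2$ at position $j$ and entries $-\hat\eta_j/\hat\tau_j^2$ elsewhere.

We use the following conditions.

(C1) The entries of $X$ are independent $\mathcal N(0,1)$, $q>n$ and $\log q=n^{o(1)}$.

(C2) The vector $x$ is nonrandom with $\|x\|_\infty\le1$. For a constant $B\ge1$ and all $t\ge0$,
$$\#\{j:|x_j|\le t\}\le B(qt+\log q).$$

(C3) Each $M_S$ is obtained by nodewise regression with nonrandom penalties $\lambda_j\ge3\ell$.

(C4) We have $s+\|\delta\|_1=n^{o(1)}$. The penalty $\lambda$ is nonrandom, is common to all submodels, and satisfies $7\sigma\ell\le\lambda=O(\ell)$.

The design in (C1) is the first simulation design of GC. Condition (C2) says that the focus is dense. It holds for every vector of signs. By Chernoff's bound at the points $t=2^i(\log q)/q$, it also holds whp, with $B=4$, for the independent $\mathbb U[-1,1]$ coordinates used by GC. When $|S|>n$ and $q$ is polynomial in $n$, the penalties can be taken of the order that GC prescribe.

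## 3 FIC for a given list of submodels

Theorem 2 of GC assumes $S\supseteq S_0$ and bounds the remainder by a quantity of order $s|S|\log|S|/\sqrt n$. That bound diverges when $|S|>n$. We first check that the approximation is nevertheless accurate for submodels chosen in advance.

**Proposition 1.** *Assume (C1), (C3) and (C4), and let $x$ be nonrandom. Let $\mathcal A$ be a nonrandom family of submodels with $\epsilon_n=\{\log(q|\mathcal A|)/n\}^{1/2}\to0$. Then whp, for all $S\in\mathcal A$,*
$$
\begin{aligned}
\big|V(S)-\|x_S\|^2\big|&\le C\epsilon_n\|x_S\|^2,\\
|b(S,\delta)+x_{S^c}^\top\delta_{S^c}|&\le C\epsilon_n\|\delta\|_1\|x_S\|,\\
|\Delta(S)|&\le C\epsilon_n\,s\sqrt{\log q}\,\|x_S\|.
\end{aligned}
$$

For a single submodel, the remainder is thus $O_P(s\log q/\sqrt n)$ times the standard deviation. This holds whatever the size of the submodel, and whether or not it omits active variables.

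## 4 FIC minimized over all submodels

### 4.1 The smallest score of a high-dimensional submodel

**Theorem 1.** *Assume (C1) to (C3) and $q/n\to\infty$. For each fixed $\theta\in(0,1)$, whp every set $T$ with $|T|\le n$ satisfies*
$$n\,4^{-(1+\theta)q/n}\ \le\ \min_{S\supseteq T,\ |S|>n}V(S)\ \le\ n\,4^{-(1-\theta)q/n}.$$
*On the same event, these bounds hold for $\sigma^{-2}\min_{|S|>n}\mathrm{FIC}(S,d)$, for every $d$ with at most $n$ nonzero coordinates.*

Because the statement is uniform, $d$ may be any estimate with at most $n$ nonzero coordinates, such as a cross-validated Lasso. The quantity $n\,4^{-q/n}$ crosses one at $q=\frac12n\log_2n$.

### 4.2 The selected estimator

Let $\hat\delta$ be either the true $\delta$ or $\sqrt n$ times the Lasso estimator in the full model with penalty $\lambda$. Let $\hat S$ minimize $\mathrm{FIC}(S,\hat\delta)$ over all subsets, with ties broken by a fixed order.

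**Theorem 2.** *Assume (C1) to (C4).*

*(i) If $\limsup q/(n\log_2n)<1/2$, then whp $|\hat S|\le n^{2/3+o(1)}$, and*
$$V(\hat S)-\|x_{\hat S}\|^2\xrightarrow{p}0,\qquad\Delta(\hat S)\xrightarrow{p}0 .$$

*(ii) If $\liminf q/(n\log_2n)>1/2$, then whp $\mathrm{FIC}(\hat S,\hat\delta)\le n^{-c}$ for some $c>0$, and*
$$\sqrt n\,(\hat\mu_{\hat S}-x_{\hat S}^\top\hat\gamma_{\hat S})\xrightarrow{p}0 .$$
*Part (ii) also holds when the minimization is restricted to $|S|>n$.*

Above the threshold, the selection thus undoes the desparsification. The cost is easiest to read off for a fixed local alternative.

**Corollary 1.** *Assume (C1) to (C4). Let $S_0$, $\delta_{S_0}$ and $x_{S_0}$ not depend on $n$, take $\hat\delta=\delta$, and put*
$$R^*=\min_{S\subseteq S_0}\big\{(x_{S^c}^\top\delta_{S^c})^2+\sigma^2\|x_S\|^2\big\}.$$
*In case (i), $\mathrm{FIC}(\hat S,\delta)\xrightarrow{p}R^*$. Moreover, $\sqrt n(\hat\mu_{\hat S}-\mu)$ differs by $o_P(1)$ from a variable that, given $X$, is normal with second moment $\mathrm{FIC}(\hat S,\delta)$. In case (ii),*
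$$\mathrm{FIC}(\hat S,\delta)\xrightarrow{p}0,\qquad\sqrt n(\hat\mu_{\hat S}-\mu)\xrightarrow{p}-x^\top\delta .$$

The value $R^*$ is the optimum of the classical fixed-dimensional problem, and it never exceeds $\sigma^2\|x_{S_0}\|^2$. Above the threshold the squared error is that of the empty model, which can be arbitrarily larger.

## 5 FIC with an arbitrary relaxed inverse

Under (C1) and (C3) the nodewise matrices are whp diagonal. One might hope that correlated covariates, other tuning or another construction of $M_S$ would prevent the cancellation. The next theorem limits what such changes can achieve.

**Theorem 3.** *Let $X$ be any nonrandom $n\times q$ matrix. Let $M_S$, for $|S|>n$, be any nonrandom matrices with*
$$(M_S\hat\Sigma_SM_S^\top)_{jj}\le D\quad\text{for all } S \text{ and } j\in S, \tag{4}$$
*where $D$ is a constant. Let $x$ be uniform on $[-1,1]^q$, and let $T$ be an independent, uniformly chosen set of $s\ge1$ variables. If $q/\{sn\log(sn)\}\to\infty$, then*
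$$\min_{S\supseteq T,\ |S|>n}V(S)=O_P\!\left(\frac{(sn)^3\log^2(sn)}{q^2}\right).$$

The matrices may depend on $X$ and $S$ in any way, but not on $x$ or $T$. For nodewise regression the left side of (4) is at most $\hat\tau_j^{-2}$. Hence (4) follows from condition (A2) of GC, imposed uniformly over submodels.

For fixed $s$ and $q\gg n^{3/2}\log n$, there is therefore a submodel whose score tends to zero for every $\delta$ supported on $T$. If $\max_j\|X_j\|^2=O(n)$, this score cannot be correct for all such $\delta$. Indeed, changing $\delta_j$ by one gives a contiguous model and changes $\sqrt n\mu$ by $x_j$, so no estimator has error $o_P(n^{-1/2})$ under both.

For fixed $s$, the rate in Theorem 3 is attained up to logarithmic factors by matrices that have the usual accuracy as relaxed inverses.

**Theorem 4.** *Assume (C1). Whp there are matrices $M_S$, for $|S|>n$, that depend only on $X$ and $S$ and have the following properties. They satisfy (4) with $D=5$, and $\|M_S\hat\Sigma_S-I\|_{\max}\le6\ell$. For every $x$ satisfying (C2) with a given $B$,*
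$$\min_{|S|>n}V(S)\ge\frac{c\,n^3}{q^2\log^3q},$$
*where $c>0$ depends only on $B$.*

The construction makes about $n/\log q$ columns of $M_S\hat\Sigma_S-I$ exactly zero. Exact orthogonality to a subset of the covariates was used earlier in the restricted estimator of Zhang and Zhang (2014).

## 6 Practical considerations

GC fit small submodels by least squares, and this does not move the threshold. By the Cauchy–Schwarz inequality, every linear estimator $u^\top Y$ satisfies
$$n\{(u^\top X\gamma-\mu)^2+\sigma^2\|u\|^2\}\ge\frac{\sigma^2(x^\top\delta)^2}{\sigma^2+\delta^\top\hat\Sigma\delta}.$$
Consider the setting of Corollary 1 with $x^\top\delta\ne0$ and $q/n\to\infty$. The best least squares score is then whp bounded away from zero. It is also bounded above, because $S_0$ is a candidate. By Theorem 1, whp a high-dimensional submodel loses in case (i) and wins in case (ii).

GC also replace exhaustive search by stepwise search, for computational reasons. This turns out to protect the method well beyond the threshold.

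**Proposition 2.** *Assume (C1) to (C4) and $q\le n^{3/2-c}$ for some $c>0$. Let $\hat\delta$ be as in Section 4.2. Consider any search that starts from the empty set or the support of $\hat\delta$, changes one variable at a time, and never increases $\mathrm{FIC}(S,\hat\delta)$. Whp all visited submodels have $|S|<n$. Uniformly over them, $V(S)-\|x_S\|^2\xrightarrow{p}0$ and $\Delta(S)\xrightarrow{p}0$.*

For $q$ between $(\frac12+c)n\log_2n$ and $n^{3/2-c}$, stepwise search thus stays where the remainder is negligible, while exact minimization can leave that region.

## 7 Extensions and discussion

The collapse is a feature of dense focuses. Under (C1), (C3) and (C4), Lemma 1 below and Hölder's inequality give whp $|\Delta(S)|\le C\|x\|_1s\log q/\sqrt n$ for all $S$. A single coefficient as focus is therefore not affected.

The results point to two kinds of remedy. One is to score the bias that arises inside the submodel. Under the same conditions, if $\|\delta\|_1=O(1)$, then whp all Lasso estimators are zero and $\hat\mu_S=w_S^\top Y/n$. The exact scaled bias of this linear estimator is $(X^\top w_S/n-x)^\top\delta$, which involves all coordinates and not only those in $S^c$. The other remedy is to let the correction depend on the focus, as Cai et al. (2021) do. Theorem 3 does not apply to such corrections.

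Several questions remain open. The constant $1/2$ is proved only for the independent Gaussian design with the tuning (C3). Theorems 3 and 4 differ by logarithmic factors. Finally, Theorems 1 and 3 are existence results, and we do not know whether the submodels they provide can be found in polynomial time.

## 8 Proofs

### 8.1 Preliminary results

Put $a_j=nX_j/\|X_j\|^2$. Let $E_0$ be the event that $\|\hat\Sigma-I\|_{\max}\le3\ell$ and $\|X^\top\varepsilon/n\|_\infty\le3\ell$. Under (C1), normal and chi-squared tail bounds give $\mathbb P(E_0)\to1$.

**Lemma 1.** *Assume (C1) and (C3). On $E_0$, for large $n$ and all $S$, the following hold.*

*(a) $w_S=\sum_{j\in S}x_ja_j$.*

*(b) Under (C4), $\|\hat\gamma_S-\gamma_S\|_1\le96s\lambda$, and the Lasso estimator in the full model is supported in $S_0$.*

*(c) Under (C4) with $\|\delta\|_1=O(1)$, we have $\hat\gamma_S=0$.*

*Proof.* (a) Since $|\hat\Sigma_{jk}|\le\lambda_j$ for $k\ne j$, zero solves each nodewise problem. It is the only solution, because all Lasso solutions have the same $\ell_1$ norm. Hence $M_S$ is diagonal with entries $n/\|X_j\|^2$.

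(b) For large $n$,
$$\|X_S^\top(Y-X_S\gamma_S)/n\|_\infty\le3\ell(\sigma+\|\gamma\|_1)\le\lambda/2.$$
Let $h=\hat\gamma_S-\gamma_S$. Comparing the Lasso objective at $\hat\gamma_S$ and at $\gamma_S$ gives
$$h^\top\hat\Sigma_Sh+\lambda\|h_{S\setminus S_0}\|_1\le3\lambda\|h_{S\cap S_0}\|_1 .$$
Thus $\|h\|_1\le4\sqrt s\|h\|$. Since $s\ell\to0$,
$$h^\top\hat\Sigma_Sh\ge\|h\|^2-3\ell\|h\|_1^2\ge\|h\|_1^2/(32s).$$
The bound on $\|h\|_1$ follows. If $\hat\gamma_k\neq0$ in the full model for some $k\notin S_0$, the Karush–Kuhn–Tucker condition gives
$$\lambda=\operatorname{sign}(\hat\gamma_k)X_k^\top(\sigma\varepsilon-Xh)/n\le3\ell(\sigma+\|h\|_1)-\hat\Sigma_{kk}|\hat\gamma_k|<\lambda,$$
a contradiction.

(c) For large $n$, $\|X^\top Y/n\|_\infty\le3\sigma\ell+2\|\delta\|_1/\sqrt n<\lambda$. □

Let $\mathcal S(r)=\{S:\|x_S\|^2\le r\}$ and $H(r)=2B(q^{2/3}r^{1/3}+\log q)$.

**Lemma 2.** *Under (C2), $\log|\mathcal S(r)|\le H(r)$ for all $r>0$. Every $S\in\mathcal S(r)$ has $|S|\le H(r)/\log2$.*

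*Proof.* For $u>0$ we have $|\mathcal S(r)|\le e^{ur}\prod_j(1+e^{-ux_j^2})$. Moreover,
$$\sum_je^{-ux_j^2}=\int_0^\infty\#\{j:|x_j|\le t\}\,2ute^{-ut^2}dt\le B(q/\sqrt u+\log q).$$
Take $u=(q/r)^{2/3}$. The second claim holds because $\mathcal S(r)$ contains all subsets of each of its members. □

Put $r_0=n^3/\{(8B)^3q^2\}$. Under (C1), $H(r_0)\le n/2$ for large $n$. Therefore
$$|\mathcal S(r_0)|\le e^{n/2},\qquad\text{and}\qquad|S|>n\ \text{ implies }\ \|x_S\|^2>r_0. \tag{5}$$

The next lemma allows us to replace the $a_j$ by independent $\mathcal N_n(0,I)$ vectors $g_1,\dots,g_q$.

**Lemma 3.** *Assume (C1). If Borel sets $E_n$ satisfy $\mathbb P\{(g_1,\dots,g_q)\in E_n\}\le e^{-cq}$ for a fixed $c>0$, then $\mathbb P\{(a_1,\dots,a_q)\in E_n\}\to0$.*

*Proof.* Both $a_j$ and $g_j$ are spherically symmetric. With $\alpha=n/2$, the variable $U=\log(\|g_j\|^2/n)$ has density proportional to $\exp\{\alpha(u-e^u)\}$. The variable $\log(\|a_j\|^2/n)$ has the law of $-U$. The Kullback–Leibler divergence of the law of $a_j$ from that of $g_j$ is therefore
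$$\alpha\,\mathrm E(2U-e^U+e^{-U})\le\alpha\Big(-\frac1\alpha-1+\frac\alpha{\alpha-1}\Big)=\frac2{n-2}.$$
Here we used $\mathrm EU=\psi(\alpha)-\log\alpha\le-1/(2\alpha)$, where $\psi$ is the digamma function. The data processing inequality for the indicator of $E_n$ gives
$$\mathbb P\{(a_1,\dots,a_q)\in E_n\}\le\frac{2q/(n-2)+\log2}{cq}\to0.\qquad\square$$

*Proof of Proposition 1.* We use concentration on products of spheres (Ledoux, 2001, Ch. 5). If $F$ is an $L$-Lipschitz function, for the Euclidean metric, of any number of independent uniform unit vectors in $\mathbb R^n$, then
$$\mathbb P(|F-\mathrm EF|>tL)\le2e^{-cnt^2},$$
with $c$ absolute.

Condition on norms $\|X_j\|$ that satisfy $|\|X_j\|^2/n-1|\le3\ell$ for all $j$. Let $\tilde w_S=\sum_{j\in S}x_ja_j$ and
$$\nu^2=\sum_{j\in S}x_j^2\|a_j\|^2=n\|x_S\|^2\{1+O(\ell)\}.$$
The function $\|\tilde w_S\|$ is $\nu$-Lipschitz in the directions of the columns and has second moment $\nu^2$. Its mean is therefore $\nu\{1+O(1/n)\}$.

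Next, $X_k^\top a_k=n$ gives
$$X_k^\top\tilde w_S/n-x_k1\{k\in S\}=X_k^\top\tilde w_{S\setminus k}/n .$$
Given $X_k$, the right side is a centred, $2\|x_S\|$-Lipschitz function of the other directions.

Apply the concentration inequality with $t=C\epsilon_n$ and take a union bound over $S\in\mathcal A$ and $k\le q$. By Lemma 1(a) and $\ell\le\epsilon_n$, we obtain the first claim and
$$\max_k|X_k^\top w_S/n-x_k1\{k\in S\}|\le C\epsilon_n\|x_S\|.$$
The other two claims follow from Hölder's inequality and Lemma 1(b). □

### 8.2 Proofs for Theorem 1

Write $W_S=\sum_{j\in S}x_jg_j$. We use the bound
$$\mathbb P(\chi_n^2\le nu)\le(eu)^{n/2},\qquad u>0. \tag{6}$$

**Lemma 4.** *Assume (C1) to (C3) and fix $\theta>0$. Whp, every $S$ satisfies $V(S)\ge e^{-1}\|x_S\|^2\,4^{-(1+\theta)q/n}$.*

*Proof.* By (6) and a union bound, the corresponding statement for $\|W_S\|^2/n$ fails with probability at most $2^q2^{-(1+\theta)q}$. Apply Lemmas 3 and 1(a). □

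For the upper bound we need the following result.

**Noise stability inequality** (Neeman, 2014). *Let $\Gamma$ be a $k\times k$ correlation matrix with nonnegative entries. Let $Z_1,\dots,Z_k\in\mathbb R^n$ be jointly centred Gaussian with covariance $\Gamma\otimes I_n$, and let $\zeta\sim\mathcal N_k(0,\Gamma)$. If Borel sets $A_i$ satisfy $\mathbb P(Z_i\in A_i)\le\Phi(t_i)$, with $\Phi$ the standard normal distribution function, then*
$$\mathbb P(Z_i\in A_i\text{ for all }i)\le\mathbb P(\zeta_i\le t_i\text{ for all }i).$$

It implies that subset sums hit any set, of whatever shape, that each of them hits with a moderately exponentially small probability.

**Lemma 5.** *Let $J$ consist of $m$ indices with $0<\beta\le|x_j|\le1$. Let $U\subseteq\mathbb R^n$ be a Borel set with $\mathbb P(W_Q\in U)\ge e^{-\beta^2m/32}$ for every $Q\subseteq J$ with $|Q|\ge m/3$. Then, with probability at least $1-2e^{-cm}$, some such $Q$ has $W_Q\in U$. The constant $c$ is absolute.*

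*Proof.* Put $t=\beta\sqrt m/4$, so that $\mathbb P(W_Q\notin U)\le1-e^{-t^2/2}\le\Phi(t)$. The vectors $W_Q/\|x_Q\|$ have covariance $\Gamma\otimes I_n$, where
$$\Gamma_{QQ'}=\frac{\|x_{Q\cap Q'}\|^2}{\|x_Q\|\,\|x_{Q'}\|}\ge0.$$
Let $\xi_j$ be independent standard normal variables. With $Q$ ranging over the sets in the statement, the noise stability inequality gives
$$\mathbb P(W_Q\notin U\text{ for all }Q)\le\mathbb P\Big(\sum_{j\in Q}|x_j|\xi_j\le t\|x_Q\|\text{ for all }Q\Big).$$
Take $Q=\{j\in J:\xi_j>0\}$ and note that $\mathrm E\max(\xi_j,0)>1/4$. With probability at least $1-2e^{-cm}$, we have both $|Q|\ge m/3$ and $\sum_{j\in Q}\xi_j>m/4$. In that case
$$\sum_{j\in Q}|x_j|\xi_j>\beta m/4=t\sqrt m\ge t\|x_Q\|.\qquad\square$$

*Proof of Theorem 1.* The lower bound follows from (5) and Lemma 4 with $\theta/2$. Indeed, $r_0/e=cn(n/q)^2\ge n\,4^{-\theta q/(2n)}$ for large $n$.

For the upper bound, fix $T$ with $|T|\le n$. Put $\beta=1/(4B)$ and $m=\lfloor\theta q/4\rfloor$. By (C2), for large $n$ at least $q/2$ coordinates have $|x_j|>\beta$. Reserve a set $J\subseteq T^c$ of $m$ such coordinates. Let $K=(T\cup J)^c$ and $N=|K|$, so that $N\ge(1-\theta)q$. Define
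$$v=\frac{r_0}{4e}\,4^{-N/n},\qquad\rho=\sqrt{nv}.$$
Then $v\le n\,4^{-(1-\theta)q/n}$. Let $\eta>0$ be a small constant, chosen below.

*Step 1: few subset sums collide.* Let $Z$ count the ordered pairs $(R,R')$ of subsets of $K$ with $\|W_R-W_{R'}\|\le2\rho$. The difference $W_R-W_{R'}$ has law $\mathcal N_n(0,\|x_{R\triangle R'}\|^2I)$. For each $R$, (5) shows that at most $e^{n/2}$ sets $R'$ have $\|x_{R\triangle R'}\|^2\le r_0$. By (6), each other $R'$ is counted with probability at most $(4ev/r_0)^{n/2}=2^{-N}$. Hence $\mathrm EZ\le2^Ne^n$, and
$$\mathbb P(Z>2^Ne^{n+\eta q})\le e^{-\eta q}.$$

Let $\mathcal R=\{R\subseteq K:\|W_{T\cup R}\|\le\eta q\}$. Since $n=o(q)$, each $R$ lies outside $\mathcal R$ with probability at most $\mathbb P(\chi_n^2>\eta^2q)\le e^{-\eta^2q/8}$. By Markov's inequality,
$$\mathbb P(|\mathcal R|<2^{N-1})\le2e^{-\eta^2q/8}.$$
From now on, condition on values of $(g_j)_{j\notin J}$ for which $Z\le2^Ne^{n+\eta q}$ and $|\mathcal R|\ge2^{N-1}$.

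*Step 2: their neighbourhood has large volume.* Let $U$ be the union over $R\in\mathcal R$ of the balls of radius $\rho$ centred at $-W_{T\cup R}$. Each ball contains a cube of side $2\sqrt v$, so its volume $\omega$ is at least $(r_0/e)^{n/2}2^{-N}$.

Let $f$ be the sum of the indicators of these balls. Then $\int f=|\mathcal R|\omega$ and $\int f^2\le Z\omega$. The Cauchy–Schwarz inequality yields
$$\operatorname{vol}(U)\ge|\mathcal R|^2\omega/Z\ge\tfrac14e^{-n-\eta q}(r_0/e)^{n/2}.$$
Since $\rho\le n\le\eta q$, the set $U$ lies within distance $2\eta q$ of the origin.

*Step 3: the reserve hits this neighbourhood.* If $Q\subseteq J$ and $|Q|\ge m/3$, then $\beta^2m/3\le\|x_Q\|^2\le q$. Bounding the density of $W_Q$ from below on $U$ gives
$$\mathbb P(W_Q\in U)\ge\frac{\operatorname{vol}(U)}{(2\pi q)^{n/2}}\exp\Big(-\frac{6\eta^2q^2}{\beta^2m}\Big)\ge\exp\Big(-\eta q-\frac{6\eta^2q^2}{\beta^2m}-o(q)\Big).$$
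The last step uses $n\log(q/r_0)=O\{n\log(q/n)\}=o(q)$. For $\eta$ small enough, depending only on $\theta$ and $B$, the right side is at least $e^{-\beta^2m/32}$ for large $n$.

By Lemma 5, with conditional probability at least $1-2e^{-cm}$ there are such a $Q$ and an $R\in\mathcal R$ with $\|W_{T\cup R\cup Q}\|\le\rho$. The set $S=T\cup R\cup Q$ satisfies $|S|\ge m/3>n$ and $\|W_S\|^2/n\le v$.

*Step 4: all forced sets.* The failure probability for a given $T$ is at most $e^{-cq}$, uniformly in $T$. There are at most $(eq/n)^n=e^{o(q)}$ sets $T$. A union bound, followed by Lemmas 3 and 1(a), proves the upper bound.

Finally, $\mathrm{FIC}(S,d)\ge\sigma^2V(S)$, with equality when $S$ contains the support of $d$. This gives the statement about the criterion. □

### 8.3 Proofs for Theorem 2, Corollary 1 and Proposition 2

On $E_0$, Lemma 1(b) shows that both choices of $\hat\delta$ are supported in $S_0$ and satisfy $\|\hat\delta\|_1\le n^{o(1)}$.

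*Proof of Theorem 2.* (i) Fix $\kappa>0$ such that $4^{q/n}\le n^{1-3\kappa}$ for large $n$, and let $\mathcal A=\mathcal S(n^{1-\kappa})$. By Lemma 2, Proposition 1 applies to $\mathcal A$ with $\epsilon_n\le n^{-\kappa/6+o(1)}$. By Lemma 4 with $\theta=\kappa$, whp every $S\notin\mathcal A$ has $V(S)\ge n^\kappa/e$.

Since $S_0\in\mathcal A$, whp
$$\sigma^2V(\hat S)\le\mathrm{FIC}(S_0,\hat\delta)=\sigma^2V(S_0)\le2\sigma^2s.$$
Hence $\hat S\in\mathcal A$ and $\|x_{\hat S}\|^2\le4s$. Proposition 1 gives the two limits, and Lemma 2 with $r=4s$ gives the bound on $|\hat S|$.

(ii) Theorem 1 with a small $\theta$ gives the bound on the score, for either range of minimization. In particular $V(\hat S)\le n^{-c}$ whp. By (1) and Lemma 1(b), on $E_0$ and for every $S$,
$$\big|\sqrt n(\hat\mu_S-x_S^\top\hat\gamma_S)-\sigma w_S^\top\varepsilon/\sqrt n\big|\le V(S)^{1/2}\|X\gamma-X_S\hat\gamma_S\|\le V(S)^{1/2}n^{o(1)}.$$

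It remains to bound $w_{\hat S}^\top\varepsilon/\sqrt n$. Let $\Pi$ be the orthogonal projection onto the span of $X_{S_0}$. On $E_0$ the full-model Lasso coincides with the Lasso in submodel $S_0$. For both choices of $\hat\delta$, the set $\hat S$ therefore agrees on $E_0$ with a set $\tilde S$ that is a function of $(X,\Pi\varepsilon)$.

We have $|w_{\tilde S}^\top\Pi\varepsilon|/\sqrt n\le V(\tilde S)^{1/2}\|\Pi\varepsilon\|$ and $\|\Pi\varepsilon\|=O_P(\sqrt s)$. Given $(X,\Pi\varepsilon)$, the variable $w_{\tilde S}^\top(I-\Pi)\varepsilon/\sqrt n$ is centred normal with variance at most $V(\tilde S)$. Both terms tend to zero in probability. □

*Proof of Corollary 1.* In case (i), whp $\hat S\in\mathcal S(4s)$, and this family contains all subsets of $S_0$. Uniformly over it, Proposition 1 gives
$$\mathrm{FIC}(S,\delta)=(x_{S^c}^\top\delta_{S^c})^2+\sigma^2\|x_S\|^2+o_P(1).$$
The minimum of the main term is $R^*$. The distributional claim follows from (2) and Theorem 2(i), because $\hat S$ depends only on $X$. In case (ii), combine Theorem 2(ii) with Lemma 1(c). □

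*Proof of Proposition 2.* On $E_0$, both starting scores are at most $n^{o(1)}$. Indeed, the empty set has score $(x^\top\hat\delta)^2$, and $V(S)\le2s^2$ for $S\subseteq S_0$ by Lemma 1(a). Choose a nonrandom $t=n^{o(1)}$ with $t\ge s$ such that these scores are at most $\sigma^2t$.

By Lemma 2, Proposition 1 applies to $\mathcal S(3t)$ with $\epsilon_n\le n^{-c/3+o(1)}$. Thus whp $V(S)\ge\|x_S\|^2/2$ on this family. The search starts in $\mathcal S(2t)$. One step from $\mathcal S(2t)$ leads to a set $S\in\mathcal S(3t)$ with $V(S)\le t$, which must again lie in $\mathcal S(2t)$. By induction the search never leaves $\mathcal S(2t)$. Proposition 1 and Lemma 2 complete the proof. □

### 8.4 Proofs for Theorems 3 and 4

A family of sets is *$\kappa$-spread* if, for each $i\ge1$, any $i$ given elements are contained together in at most a fraction $\kappa^{-i}$ of its members. We use the following form of Theorem 1.6 of Frankston et al. (2021). Their statement, for a random subset of fixed size, gives this one after enlarging the constant.

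**Spread theorem.** *There is an absolute constant $K_0$ with the following property. Take a $\kappa$-spread family of $k$-element sets, and retain each element of the ground set independently with probability $p\ge K_0(\log k)/\kappa$. Then some member of the family is retained entirely, with probability tending to one as $k\to\infty$.*

*Proof of Theorem 3.* Fix $\eta\in(0,1)$ and put $k=\lceil sn/\eta\rceil$, so that $k>n$. For a $k$-element set $R\subseteq T^c$, write $S=T\cup R$ and $A_S=X_SM_S^\top$. Then $w_S=A_Sx_S$, and by (4) each column of $A_S$ has squared norm at most $Dn$. Call $R$ *good* if $A_S(x_T,y_R)=0$ for some $y_R\in[-\frac12,\frac12]^R$.

*Step 1: most sets are good.* Let $P$ be the orthogonal projection onto the row space of $A_S$. It depends only on $S$ and has trace at most $n$. If $R$ is uniform, then given $S$ the set $T$ is a uniform subset of $S$. Hence
$$\mathrm E\operatorname{tr}P_{TT}\le\frac{sn}{k+s}\le\eta,\qquad\mathrm E\,x_T^\top P_{TT}x_T\le\eta/3 .$$
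With probability at least $1-5\eta$, we therefore have $\operatorname{tr}P_{TT}\le1/2$ and $x_T^\top P_{TT}x_T\le1/8$.

In that case set $u=(I-P_{TT})^{-1}x_T$. The vector $(I-P)(u,0)$ lies in the kernel of $A_S$ and equals $(x_T,-P_{RT}u)$. Since $P^2=P$,
$$\|P_{RT}u\|^2=u^\top(P_{TT}-P_{TT}^2)u\le2x_T^\top P_{TT}x_T\le1/4 .$$
So $R$ is good. By Markov's inequality, with probability at least $1-10\eta$ the pair $(T,x_T)$ is such that at least half of the sets $R$ are good. Condition on such a pair.

*Step 2: rounding.* Let $L=\lfloor q/(4K_0k\log k)\rfloor$, which tends to infinity. Divide $[-1,1]$ into $L$ cells of length $h=2/L$. For a good $R$, round the coordinates of $y_R$ independently and without bias to neighbouring cell midpoints. Each rounding error has variance at most $h^2/4$. Some vector $z_R$ of midpoints therefore satisfies
$$\|A_S(x_T,z_R)\|^2\le Dnkh^2/4. \tag{7}$$
Fix one such vector for each good $R$.

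*Step 3: the focus matches one of these vectors.* On the ground set $T^c\times\{\text{midpoints}\}$, consider the family of sets $\{(j,z_{R,j}):j\in R\}$ with $R$ good. For large $n$, any $i\ge1$ elements belong to at most a fraction
$$2\{k/(q-s)\}^i\le(4k/q)^i$$
of its members. The family is thus $q/(4k)$-spread. By the spread theorem, independent retention with probability $1/L$ whp retains a member.

Now replace this scheme, one index $j$ at a time, by retaining exactly one uniformly chosen midpoint for $j$. This is the replacement argument of McDiarmid (1980). Each member of the family uses at most one midpoint for $j$. Given the other indices, either success is already certain, or it occurs precisely when one of $i$ specified midpoints is retained, for some $i\ge0$. Since $1-(1-1/L)^i\le i/L$, the replacement does not lower the probability of success.

The cells containing the $x_j$, $j\notin T$, follow the second scheme. Hence whp there is a good $R$ such that, for all $j\in R$, $x_j$ lies in the cell with midpoint $z_{R,j}$.

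*Step 4: conclusion.* Choose such an $R$ as a function of the cells. Given the cells, the differences $x_j-z_{R,j}$ are independent and centred, with variance $h^2/12$. By (7), the conditional mean of $V(T\cup R)$ is at most $Dkh^2/3$. With probability at least $1-11\eta-o(1)$, it follows that
$$\min_{S\supseteq T,\ |S|>n}V(S)\le\frac{Dkh^2}{3\eta}\le C_\eta\frac{(sn)^3\log^2(sn)}{q^2}.$$
Since $\eta$ was arbitrary, the theorem follows. □

*Proof of Theorem 4.* Let $f=\lfloor(84\ell)^{-2}\rfloor$. Whp the following three statements hold:

- $\|\hat\Sigma-I\|_{\max}\le3\ell$.
- $\|Xu\|/\sqrt n\ge\|u\|/4-9\ell\|u\|_1$ for all $u\in\mathbb R^q$. This is Theorem 1 of Raskutti et al. (2010) for the identity covariance.
- $\|X_F\|_{\mathrm{op}}\le3\sqrt n$ for all $F$ with $|F|=f$. Each $F$ fails with probability at most $e^{-n/2}$, and there are at most $q^f\le e^{n/84^2}$ such sets.

Fix $S$ with $|S|>n$, and let $F$ consist of its $f$ smallest indices. For $j\in S$, let $e_j$ be the $j$th unit vector and put $v=(e_j-\hat\Sigma e_j)_F$. Then $\|v\|_\infty\le3\ell$. We claim that some $z_j\in\mathbb R^n$ satisfies
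$$\|z_j\|\le\sqrt n,\qquad X_F^\top z_j/n=v,\qquad\|X_{F^c}^\top z_j/n\|_\infty\le3\ell. \tag{8}$$

The claim says that $(v,0)$ belongs to the compact convex set
$$\{X^\top z/n+(0,y):\|z\|\le\sqrt n,\ \|y\|_\infty\le3\ell\}.$$
By separation, it suffices to show that, for all $u$,
$$3\ell\|u_F\|_1\le\|Xu\|/\sqrt n+3\ell\|u_{F^c}\|_1.$$
This is clear when $\|u_{F^c}\|_1\ge\|u_F\|_1$. Otherwise,
$$\|Xu\|/\sqrt n\ge\{1/(4\sqrt f)-18\ell\}\|u_F\|_1\ge3\ell\|u_F\|_1.$$
This proves (8).

Almost surely $X_S$ has rank $n$, so we can choose $m_j$ with $X_Sm_j=X_j+z_j$. Let $M_S$ have rows $m_j^\top$. For large $n$, $\|X_Sm_j\|^2/n\le5$. The vector $X^\top X_Sm_j/n-e_j$ vanishes on $F$ and has entries of absolute value at most $6\ell$ elsewhere. This gives the first two properties, and also $X_F^\top w_S/n=x_F$. It follows that $V(S)\ge\|x_F\|^2/9$.

Finally, $f/\log q\to\infty$ under (C1), so Lemma 2 gives $\|x_F\|^2\ge cf^3/q^2$. Since $f$ is of order $n/\log q$, the lower bound follows. □
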